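\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\SG}{\mathcal{S}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\wt}{\mathrm{w}}

\begin{document}

\begin{center}
{\Large\sc Sharp stability of the roll call interpretation\\[1mm] of the Shapley value}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Abstract}\end{center}
{\small
Let $n\ge2$ players cast binary votes in a uniformly random order that is independent of the votes. Kurz and Napel showed that pivot probabilities equal the Shapley value in all simple games if and only if the votes are exchangeable. We prove the approximate version of this theorem with optimal rates. If pivot probabilities are within $\varepsilon$ of the Shapley value in total variation in every simple game, then the largest possible total variation distance of the votes from exchangeability has order $\min\{1,n^2\varepsilon\}$. If the tolerance $\varepsilon$ applies to each player separately, the order is $\min\{1,n^3\varepsilon/\log n\}$. If only weighted games are tested, the factor in front of $\varepsilon$ becomes $2^{n/2}$, up to a polynomial in $n$.

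\begin{description}
\item[Keywords:] Shapley value; Shapley-Shubik index; roll call model; exchangeability; stability
\item[JEL codes:] C71; D70; D72
\end{description}
}

\section{Introduction}

Suppose that the $n$ members of a committee announce ``yes'' or ``no'' one at a time, in an order that is uniformly random and independent of their votes. Exactly one announcement settles the outcome, and the member who makes it is \emph{pivotal}. When everybody says ``yes'', a member's pivot probability is that member's \emph{Shapley value} in the voting game, also known as the \emph{Shapley-Shubik index} (Shapley 1953; Shapley and Shubik 1954).

The same probabilities arise under much weaker assumptions. Mann and Shapley (1964) noted that independent and identically distributed votes suffice, and Felsenthal and Machover (1996) supplied a proof. Hu (2006, Prop.~4) extended this to all \emph{exchangeable} votes; see also Kurz (2016). Kurz and Napel (2018, Thm.~1) then established the converse: no other vote distribution produces the Shapley value in all games. Subsequent work has treated more than two levels of approval (Kurz, Moyouwou, and Touyem 2021). For binary votes, the characterization by Kurz and Napel is the strongest result that we know of.

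It presupposes exact equality, however, and does not say what can be inferred when pivot probabilities are merely close to the Shapley value. We determine the largest total variation distance from exchangeability that is compatible with an error of at most $\varepsilon$. Up to absolute constants, it is $\min\{1,n^2\varepsilon\}$ if $\varepsilon$ bounds the total variation distance between the two power vectors in every simple game. It is $\min\{1,n^3\varepsilon/\log n\}$ if $\varepsilon$ bounds the error of each single player in every simple game. The latter rate persists if we only ask that equivalent players have pivot probabilities within $\varepsilon$ of each other. The case $\varepsilon=0$ is the result of Kurz and Napel.

The choice of test games turns out to matter. Exact equality can be checked on unanimity games, and these are the games that Kurz and Napel evaluate. By contrast, votes can stay at constant distance from exchangeability while the error is at most $n2^{-n/2}$ in \emph{every} weighted game, unanimity games included. We show that this exponent is optimal.

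Our upper bounds combine a local formula, which recovers asymmetries of the votes from pivot probabilities, with inequalities in the tradition of Pisier (1986) and Kahn, Kalai, and Linial (1988). The matching examples for simple games come from an identity between two operators, one for ``yes'' votes and one for ``no'' votes.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge2$. We abbreviate $S\cup\{i\}$ by $S+i$ and $S\setminus\{i\}$ by $S-i$. A \emph{coalitional game} is a map $v\colon2^N\to\mathbb R$ with $v(\varnothing)=0$. It is \emph{simple} if it is nondecreasing, $\{0,1\}$-valued, and $v(N)=1$. A simple game is \emph{weighted} if there are nonnegative weights and a quota such that $v(S)=1$ exactly when the total weight of $S$ reaches the quota. Players $i,j$ are \emph{equivalent} in $v$ if $v(S+i)=v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. The Shapley value is
\[
\varphi_i(v)=\sum_{S\subseteq N-i}\frac{|S|!\,(n-|S|-1)!}{n!}\,[v(S+i)-v(S)].
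\]

A \emph{roll call} consists of an order $\sigma$ from the set $\SG$ of permutations of $N$ and a set $X\subseteq N$ of supporters. If $Y\subseteq X$ and $Z\subseteq N\setminus X$ are the supporters and opponents called before $i$, then the contribution of $i$ is
\[
M(v,\sigma,X,i)=\begin{cases}v(Y+i)-v(Y)&\text{if }i\in X,\\ v(N\setminus Z)-v(N\setminus(Z+i))&\text{if }i\notin X.\end{cases}
\]
For any $f\colon2^N\to\mathbb R$ put
\[
\varphi^f_i(v)=\frac1{n!}\sum_{\sigma\in\SG}\sum_{X\subseteq N}f(X)\,M(v,\sigma,X,i).
\]
This is linear in $f$ and in $v$. For a probability distribution $p$ on $2^N$, $\varphi^p$ is the value studied by Kurz and Napel (2018). If $v$ is simple, then $\varphi^p(v)$ is the distribution of the pivotal player.

Write $\|f\|=\sum_S|f(S)|$, $(\sigma f)(S)=f(\sigma^{-1}S)$, and $\bar f=\frac1{n!}\sum_\sigma\sigma f$. The transposition of $i$ and $j$ is $\tau_{ij}$. A distribution $q$ is \emph{exchangeable} if $q=\bar q$. We use the result of Hu (2006, Prop.~4), reproved by Kurz and Napel (2018), that
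\begin{equation}\label{eq:hu}
\varphi^q=\varphi\quad\text{for every exchangeable distribution }q.
\end{equation}
The \emph{distance of $p$ from exchangeability} is $d(p)=\min_q\frac12\|p-q\|$, where $q$ ranges over the exchangeable distributions. Since $\|\bar p-q\|\le\|p-q\|$ for such $q$,
\begin{equation}\label{eq:d}
\tfrac14\|p-\bar p\|\le d(p)\le\tfrac12\|p-\bar p\|.
\end{equation}

We compare $d(p)$ with four measures of error:
\begin{align*}
\Delta_1(p)&=\max_{v\text{ simple}}\ \tfrac12\sum_{i\in N}|\varphi^p_i(v)-\varphi_i(v)|,\\
\Delta_\infty(p)&=\max_{v\text{ simple}}\ \max_{i\in N}\ |\varphi^p_i(v)-\varphi_i(v)|,\\
\Delta_\sym(p)&=\max\big\{|\varphi^p_i(v)-\varphi^p_j(v)|:\ v\text{ simple},\ i,j\text{ equivalent in }v\big\},\\
\Delta_\wt(p)&=\max_{v\text{ weighted}}\ \tfrac12\sum_{i\in N}|\varphi^p_i(v)-\varphi_i(v)|.
\end{align*}
Passing from the votes to the pivotal player cannot increase total variation distance. So \eqref{eq:hu} and the symmetry of $\varphi$ give
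\begin{equation}\label{eq:easy}
\tfrac12\Delta_\sym(p)\le\Delta_\infty(p)\le\Delta_1(p)\le d(p)\qquad\text{and}\qquad\Delta_\wt(p)\le\Delta_1(p).
\end{equation}
Our concern is the reverse direction. Logarithms are natural. The symbols $C$ and $\eta$ denote positive absolute constants that may change from one occurrence to the next, and $\asymp$ means equality up to such constants.

\section{Results}

Define two linear operators on functions $g\colon2^N\to\mathbb R$ by
\[
(Ag)(S)=|S|\,g(S)-\sum_{k\notin S}g(S+k),\qquad(Bg)(S)=(n-|S|)\,g(S)-\sum_{k\in S}g(S-k).
\]

\begin{proposition}\label{prop:local}
For every $f\colon2^N\to\mathbb R$ there are unique functions $a$ on $2^N\setminus\{\varnothing\}$ and $b$ on $2^N\setminus\{N\}$ that satisfy $Aa=f$ and $Bb=f$ on their respective domains. For every coalitional game $v$,
\begin{equation}\label{eq:local}
\varphi_i^f(v)=\sum_{S\subseteq N-i}[a(S+i)+b(S)]\cdot[v(S+i)-v(S)].
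\end{equation}
\end{proposition}

\begin{proof}
Uniqueness follows by downward induction on set size for $a$ and upward induction for $b$. With $x=|X|$, $t=|T|$, and $s=|S|$, put
\[
a(T)=\sum_{X\supseteq T}\frac{f(X)}{t\binom xt},\qquad b(S)=\sum_{X\subseteq S}\frac{f(X)}{(n-s)\binom{n-x}{n-s}}.
\]
From $(t+1)\binom x{t+1}=(x-t)\binom xt$ we get $\sum_{k\notin T}a(T+k)=\sum_{X\supsetneq T}f(X)/\binom xt$. Hence $Aa=f$, and $Bb=f$ follows by taking complements.

Now fix $X$ and draw the order at random. If $i\in T\subseteq X$, the supporters called up to and including $i$ form the set $T$ with probability $(t-1)!(x-t)!/x!=1/\big(t\binom xt\big)$. Player $i$ then contributes $v(T)-v(T-i)$. If $X\subseteq S\subseteq N-i$, the opponents called up to and including $i$ form $N\setminus S$ with probability $1/\big((n-s)\binom{n-x}{n-s}\big)$. Player $i$ then contributes $v(S+i)-v(S)$. Multiplying by $f(X)$ and summing gives \eqref{eq:local}.\footnote{This correspondence between roll calls and pairs $(S,S+i)$ is used for exchangeable votes by Kurz (2016, Lemma~16).}
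\end{proof}

For the next two propositions, fix a distribution $p$ and let $a,b$ belong to $f=p-\bar p$. By \eqref{eq:hu} we have $\varphi^f=\varphi^p-\varphi$. Let $a_t$ be the restriction of $a$ to sets of size $t$. The linear map $f\mapsto a$ commutes with permutations and $\bar f=0$, so each $a_t$ has mean zero. Moreover $f(\varnothing)=f(N)=a(N)=0$. Thus $f=Aa$ and \eqref{eq:d} give
\begin{equation}\label{eq:da}
d(p)\le\tfrac12\|f\|\le\sum_{t=1}^{n-1}t\,\|a_t\|.
\end{equation}

For $T\ne\varnothing$, let $e_T$ be the game that equals $1$ at $T$ and $0$ elsewhere. By \eqref{eq:local},
\begin{equation}\label{eq:c}
c_i(T):=\varphi_i^f(e_T)=\begin{cases}a(T)+b(T-i)&\text{if }i\in T,\\-a(T+i)-b(T)&\text{if }i\notin T.\end{cases}
\end{equation}
In particular,
\begin{equation}\label{eq:key}
a(S+i)-a(S+j)=c_i(S+i)-c_j(S+j)\qquad\text{for }S\subseteq N\setminus\{i,j\}.
\end{equation}
The numbers $c_i(T)$ can be probed with simple games. If $1\le t\le n-1$ and $\F$ is any family of $t$-sets, then
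\[
v_{t,\F}=\sum_{|S|>t}e_S+\sum_{T\in\F}e_T
\]
is simple.

\begin{proposition}\label{prop:l1}
Every distribution $p$ satisfies $d(p)\le18\,n^2\,\Delta_1(p)$.
\end{proposition}

The proof uses a variant of the $L^1$ Poincar\'e inequality on the cube. For $F\colon\{-1,1\}^m\to\mathbb R$ let $D_kF(x)=\frac12[F(x)-F(x')]$, where $x'$ is $x$ with coordinate $k$ reversed. All lemmas are proved in the appendix, where we also describe their origins.

\begin{lemma}\label{lem:cube}
Let $F,G_1,\dots,G_m\colon\{-1,1\}^m\to\mathbb R$ satisfy $D_kF=D_kG_k$ for all $k$. Under the uniform distribution,
\[
\E|F-\E F|\le\frac\pi2\,\E\Big(\sum_kG_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
Fix $1\le t\le n-1$ and signs $\xi_1,\dots,\xi_n\in\{-1,1\}$. Let $\F$ contain the $t$-sets with $\sum_i\xi_ic_i(T)\ge0$, and let $\F'$ contain the other $t$-sets. Then
\[
\sum_{|T|=t}\Big|\sum_i\xi_ic_i(T)\Big|=\sum_i\xi_i\big[\varphi^f_i(v_{t,\F})-\varphi^f_i(v_{t,\F'})\big]\le4\Delta_1(p).
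\]
We average over the signs. Khintchine's inequality $\E|\sum_i\xi_ic_i|\ge(\frac12\sum_ic_i^2)^{1/2}$ (Szarek 1976) yields
\begin{equation}\label{eq:khin}
\beta_t:=\sum_{|T|=t}\Big(\sum_ic_i(T)^2\Big)^{1/2}\le4\sqrt2\,\Delta_1(p).
\end{equation}

Next let $\sigma=\tau_1\cdots\tau_m$ be an involution, where the $\tau_k$ swap disjoint pairs $\{i_k,j_k\}$. Put $g_k(T)=c_i(T)$ if $T\cap\{i_k,j_k\}$ is a singleton $\{i\}$, and $g_k(T)=0$ otherwise. By \eqref{eq:key} and the disjointness of the pairs,
\[
a(T)-a(\tau_kT)=g_k(T)-g_k(\tau_kT)\qquad\text{and}\qquad\sum_kg_k(T)^2\le\sum_ic_i(T)^2.
\]
For $x\in\{-1,1\}^m$ let $\sigma_x$ be the product of those $\tau_k$ with $x_k=-1$. For each $t$-set $T$, Lemma~\ref{lem:cube} applies to $F_T(x)=a(\sigma_xT)$ and $G_k(x)=g_k(\sigma_xT)$. Each $\sigma_x$ permutes the $t$-sets, and $\sigma_{-x}=\sigma\sigma_x$. Therefore
\[
\|a_t-\sigma a_t\|=\sum_{|T|=t}\E|F_T(x)-F_T(-x)|\le2\sum_{|T|=t}\E|F_T-\E F_T|\le\pi\beta_t.
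\]

Every permutation is a product of two involutions, because each cycle is a product of two reflections. So $\|a_t-\sigma a_t\|\le2\pi\beta_t$ for all $\sigma\in\SG$. As $a_t$ has mean zero, averaging over $\sigma$ gives
\begin{equation}\label{eq:abeta}
\|a_t\|\le2\pi\beta_t.
\end{equation}
Now \eqref{eq:da} and \eqref{eq:khin} imply $d(p)\le4\sqrt2\,\pi\,n(n-1)\Delta_1(p)$, and $4\sqrt2\,\pi<18$.
\end{proof}

Proposition~\ref{prop:l1} immediately gives $d(p)\le9n^3\Delta_\infty(p)$. This can be improved by a logarithmic factor, even if only violations of symmetry are measured.

\begin{proposition}\label{prop:linf}
Every distribution $p$ satisfies
\[
d(p)\le C\,\frac{n^3}{\log n}\,\Delta_\sym(p)\qquad\text{and}\qquad d(p)\le C\,n^4\,2^{n/2}\,\Delta_\wt(p).
\]
\end{proposition}

The logarithm comes from the following lemma.

\begin{lemma}\label{lem:slice}
Let $1\le t\le n-1$ and $\ell_t=\log\frac{n^2}{t(n-t)}$. Under the uniform distribution on the $t$-subsets of $N$, every real function $F$ satisfies
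\[
\E|F-\E F|\le C\,\frac{n\,\ell_t}{\log n}\,\max_{i\ne j}\E|F-\tau_{ij}F|.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:linf}]
Let $\gamma$ be the maximum of $\|a_t-\tau_{ij}a_t\|$ over $1\le t\le n-1$ and $i\ne j$. We have $\sum_{t=1}^{n-1}\ell_t=2\log(n^n/n!)\le2n$. So \eqref{eq:da} and Lemma~\ref{lem:slice} give $d(p)\le Cn^3\gamma/\log n$, and it remains to bound $\gamma$. For maximizing $t,i,j$,
\begin{equation}\label{eq:gamma}
\frac\gamma2=\sum_{S\subseteq N\setminus\{i,j\},\ |S|=t-1}|a(S+i)-a(S+j)|.
\end{equation}

We first show $\gamma\le4\Delta_\sym(p)$. Note that $\varphi^f_i(v)-\varphi^f_j(v)=\varphi^p_i(v)-\varphi^p_j(v)$ when $i,j$ are equivalent in $v$. If $t=1$, take the game $v$ in which every nonempty coalition wins. By \eqref{eq:local}, the sum in \eqref{eq:gamma} equals $|\varphi_i^f(v)-\varphi_j^f(v)|\le\Delta_\sym(p)$. If $t\ge2$, then $a(S+i)-a(S+j)=c_j(S)-c_i(S)$ by \eqref{eq:c}. Split the sets $S$ in \eqref{eq:gamma} into a family $\F$ where this number is nonnegative and a family $\F'$ where it is negative. Players $i,j$ are equivalent in both $v_{t-1,\F}$ and $v_{t-1,\F'}$. Hence
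\[
\gamma/2=(\varphi^f_j-\varphi^f_i)(v_{t-1,\F}-v_{t-1,\F'})\le2\Delta_\sym(p).
\]

For the second inequality, let $J\subseteq N$ and $0\le r\le t+1$. Give weight $n+1$ to the members of $J$ and weight $n$ to the other players, and set the quota to $nt+r$. The resulting weighted game $v^{J,r}$ equals $v_{t,\F}$ for the family $\F$ of $t$-sets with $|T\cap J|\ge r$. So every player $k$ satisfies
\[
\Big|\sum_{|T|=t}(-1)^{|T\cap J|}c_k(T)\Big|=\Big|\sum_{r=0}^t(-1)^r\varphi_k^f(v^{J,r}-v^{J,r+1})\Big|\le2n\Delta_\wt(p).
\]
Averaged over all $J\subseteq N$, the square of the left side equals $\sum_{|T|=t}c_k(T)^2$. The Cauchy-Schwarz inequality now gives $\sum_{|T|=t}|c_k(T)|\le2n2^{n/2}\Delta_\wt(p)$. By \eqref{eq:key} and \eqref{eq:gamma}, $\gamma\le8n2^{n/2}\Delta_\wt(p)$.
\end{proof}

We turn to distributions that are far from exchangeable but have small errors. Let $\mu_s$ be the uniform distribution on the $s$-subsets of $N$, and let $\Lambda$ be the set of multiples of $4$ in $[n/4,\,n/2-1]$. Call families $\U_s\subseteq2^N$, $s\in\Lambda$, \emph{admissible} if each is closed under taking supersets and
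\[
\mu_s(\U_s)\ge\tfrac1{60},\qquad\mu_{s+1}(\U_s)\le\tfrac12.
\]
For $i\ne j$ define
\begin{equation}\label{eq:Q}
Q_{ij}=\max_W\ \sum_{s\in\Lambda}\ \sum_{S\in\U_s\triangle\tau_{ij}\U_s}\mu_s(S)\sum_{k\in S}[W(S)-W(S-k)],
\end{equation}
where $\triangle$ is the symmetric difference and $W$ ranges over the nondecreasing maps $2^N\to[0,2]$.

\begin{proposition}\label{prop:construct}
Let $n\ge64$ and let $(\U_s)_{s\in\Lambda}$ be admissible. There is a distribution $p$ with $d(p)\ge\eta$ such that all simple games $v$ and players $i$ satisfy
\[
|\varphi_i^p(v)-\varphi_i(v)|\le\frac1{8n^4}\sum_{j\ne i}Q_{ij}.
\]
\end{proposition}

\begin{proof}
Let $I$ be the identity operator and let $p_0(S)=1/\big((n+1)\binom n{|S|}\big)$, an exchangeable distribution. Put
\[
y=\sum_{s\in\Lambda}\mu_s\mathbf 1_{\U_s},\qquad z=Ay,\qquad f=A(B+I)z,\qquad p=p_0+\frac f{8n^3(n+1)}.
\]

\emph{$p$ is a distribution.} For any functions $g,w$ on $2^N$,
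\begin{equation}\label{eq:adj}
\sum_S(Ag)(S)\,w(S)=\sum_Sg(S)\sum_{k\in S}[w(S)-w(S-k)].
\end{equation}
Taking $w=1$ shows $\sum_Sf(S)=0$. If $|g|\le p_0$ pointwise, then $|Ag|\le(2n-1)p_0$, because $(n-s)/\binom n{s+1}=(s+1)/\binom ns$ for $s<n$. Taking complements gives $|Bg|\le(2n-1)p_0$. Since $|y|\le(n+1)p_0$, we obtain $|f|\le8n^3(n+1)p_0$, and so $p\ge0$.

\emph{$p$ is far from exchangeable.} The summand of $y$ with index $s$ affects $f$ only at sets of sizes $s-2,\dots,s+1$. These ranges are disjoint for different $s\in\Lambda$. For $s\in\Lambda$ and $|T|=s+1$ we therefore have
\[
f(T)=-s(s+1)\sum_{k\in T}y(T-k).
\]
These values vanish for $T\notin\U_s$, and they sum to $-s(s+1)(n-s)\mu_s(\U_s)$. At least half of the $(s+1)$-sets lie outside $\U_s$, so
\[
\sum_{|T|=s+1}|f(T)-\bar f(T)|\ge\sum_{|T|=s+1,\ T\notin\U_s}|\bar f(T)|\ge\frac{s(s+1)(n-s)}{120}.
\]
As $|\Lambda|\ge n/32$, it follows that $\|f-\bar f\|\ge\eta n^4$. Then $d(p)\ge\eta$ by \eqref{eq:d}.

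\emph{The errors are small.} View functions on $2^N$ as signed measures. Let $E_k$ and $E_k'$ push a measure forward under $S\mapsto S-k$ and $S\mapsto S+k$, respectively. Then $A=\sum_k(I-E_k)$ and $B=\sum_k(I-E'_k)$. Operators with different indices commute, while $E_kE_k'=E_k$ and $E_k'E_k=E_k'$. Thus $AB-BA=\sum_k(E_k-E_k')=B-A$, that is,
\[
A(B+I)=B(A+I).
\]
Consequently, the functions that Proposition~\ref{prop:local} assigns to $f$ are the restrictions of $a=(B+I)z$ and $b=(A+I)z$. For $i\notin S$, writing these out gives
\begin{align*}
a(S+i)+b(S)&=\sum_{j\in S}[z(S)-z(S+i-j)]+\sum_{j\notin S+i}[z(S+i)-z(S+j)]\\
&=\sum_{j\ne i}\big[(z-\tau_{ij}z)(S)+(z-\tau_{ij}z)(S+i)\big].
\end{align*}
Let $\partial_iv(S)=v(S+i)-v(S-i)$ for all $S\subseteq N$. Using \eqref{eq:local}, then $z-\tau_{ij}z=A(y-\tau_{ij}y)$, and then \eqref{eq:adj}, we find
\begin{align*}
\varphi_i^f(v)&=\sum_{j\ne i}\sum_{S\subseteq N}(z-\tau_{ij}z)(S)\,\partial_iv(S)\\
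&=\sum_{j\ne i}\sum_{S\subseteq N}(y-\tau_{ij}y)(S)\sum_{k\in S}[\partial_iv(S)-\partial_iv(S-k)].
\end{align*}
If $v$ is simple, then $W(S)=v(S+i)+v(S-i)$ is nondecreasing with values in $[0,2]$, and $|\partial_iv(S)-\partial_iv(S-k)|\le W(S)-W(S-k)$. Hence $|\varphi_i^f(v)|\le\sum_{j\ne i}Q_{ij}$. The assertion follows because $\varphi^{p_0}=\varphi$.
\end{proof}

To keep the error of every single player small, we need all $Q_{ij}$ to be small at once.

\begin{lemma}\label{lem:tribes}
For all sufficiently large $n$ there are admissible families with $Q_{ij}\le C\log n$ for all $i\ne j$.
\end{lemma}

\begin{proposition}\label{prop:examples}
For every $n\ge2$ there are distributions $p_1,p_2,p_3$, each at distance at least $\eta$ from exchangeability, such that
\[
\Delta_1(p_1)\le\frac C{n^2},\qquad\Delta_\infty(p_2)\le\frac{C\log n}{n^3},\qquad\Delta_\wt(p_3)\le n\,2^{-n/2}.
\]
\end{proposition}

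\begin{proof}
For $n$ below any fixed bound, the point mass at $\{1\}$ can serve as $p_1$ and $p_2$ after enlarging $C$. For large $n$, Proposition~\ref{prop:construct} and Lemma~\ref{lem:tribes} provide $p_2$.

To obtain $p_1$ for $n\ge64$, take $\U_s=\{S:1\in S\}$ for all $s\in\Lambda$. These families are admissible, and $Q_{ij}=0$ unless $1\in\{i,j\}$. If $w_s$ denotes the mean of $W$ under $\mu_s$, the sum in \eqref{eq:Q} is at most $\sum_{s=1}^ns(w_s-w_{s-1})\le2n$. Thus $\sum_i\sum_{j\ne i}Q_{ij}\le4n^2$, and Proposition~\ref{prop:construct} gives $\Delta_1(p_1)\le1/(4n^2)$.

For $p_3$, let $n\ge2$ and draw independent uniform signs $\xi_S$ for $S\subseteq N\setminus\{1,2\}$. Set $p_3(S+1)=2^{-n}(1+\xi_S)$ and $p_3(S+2)=2^{-n}(1-\xi_S)$, and give mass $2^{-n}$ to every other set. Then $\bar p_3$ is uniform and $\|p_3-\bar p_3\|=\frac12$, so $d(p_3)\ge\frac18$.

For a fixed weighted game $v$ and $J\subseteq N$, the number $\sum_{i\in J}[\varphi_i^{p_3}(v)-\varphi_i(v)]$ is a sum of $2^{n-2}$ independent centered terms, each of absolute value at most $2^{-n}$. By Hoeffding's (1963) inequality, it exceeds $n2^{-n/2}$ with probability at most $e^{-2n^2}$. There are $2^n$ sets $J$ and at most $2^{n^2}$ weighted games (see Muroga 1971). Since $2^{n^2+n}e^{-2n^2}<1$, some choice of signs has $\Delta_\wt(p_3)\le n2^{-n/2}$.
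\end{proof}

For each index $*\in\{1,\infty,\sym,\wt\}$ let
\[
\omega_*(n,\varepsilon)=\max\{d(p):\ p\text{ is a distribution on }2^N\text{ with }\Delta_*(p)\le\varepsilon\}.
\]
The preceding propositions combine to our main result.

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $\varepsilon\ge0$, with absolute constants:
\begin{enumerate}
\item[\textnormal{(a)}] $\omega_1(n,\varepsilon)\asymp\min\{1,\,n^2\varepsilon\}$;
\item[\textnormal{(b)}] $\omega_\infty(n,\varepsilon)\asymp\omega_\sym(n,\varepsilon)\asymp\min\{1,\,n^3\varepsilon/\log n\}$;
\item[\textnormal{(c)}] $\eta\min\{1,\,n^{-1}2^{n/2}\varepsilon\}\le\omega_\wt(n,\varepsilon)\le C\min\{1,\,n^42^{n/2}\varepsilon\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Propositions~\ref{prop:l1} and~\ref{prop:linf}, together with $\Delta_\sym\le2\Delta_\infty$ and $d\le1$. For the lower bounds, let $p$ be the relevant distribution of Proposition~\ref{prop:examples}; $p_2$ serves for both $\Delta_\infty$ and $\Delta_\sym$. The upper bounds show that $\Delta_*(p)>0$. Put $\theta=\min\{1,\varepsilon/\Delta_*(p)\}$ and $p'=\theta p+(1-\theta)\bar p$. Then $\Delta_*(p')=\theta\Delta_*(p)\le\varepsilon$ by \eqref{eq:hu}, and $d(p')\ge\theta d(p)/2$ by \eqref{eq:d}.
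\end{proof}

At $\varepsilon=0$, part~(a) and \eqref{eq:hu} give Theorem~1 of Kurz and Napel (2018), and part~(b) gives their Proposition~3 on symmetric values. In general, their equivalence becomes the two-sided estimate
\[
\Delta_1(p)\le d(p)\le18\,n^2\,\Delta_1(p).
\]
The order $n^2$ is optimal by part~(a). The left inequality is tight as well. If player~1 is always the only opponent, then this player is always pivotal under unanimity rule, and $\Delta_1(p)=d(p)=1-1/n$.

The proofs also cover general coalitional games. Define $\Delta'$ like $\Delta_1$, but maximize over all coalitional games with values in $[0,1]$. Monotonicity is then not required, so the argument for \eqref{eq:khin} can treat all sizes $t$ at once and gives $\sum_t\beta_t\le4\sqrt2\,\Delta'(p)$. By \eqref{eq:da} and \eqref{eq:abeta}, $d(p)\le36\,n\,\Delta'(p)$. This order is again optimal. Indeed, the part of such a game on the sets of size $t<n$ is a convex combination of games $v_{t,\F}-v_{t,\varnothing}$, and $e_N$ is simple. Hence $\Delta'\le2n\Delta_1$, and $\Delta'(p_1)\le C/n$.

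For the measurement of voting power, Theorem~\ref{thm:main} has two sides. A fixed departure from exchangeability always shifts a share of order at least $n^{-2}$ of total power under some simple voting rule. Yet the same departure may have an exponentially small effect under every weighted rule. So approximate accuracy of the Shapley-Shubik index in large weighted voting bodies does not by itself require votes to be nearly exchangeable. We leave open the polynomial factor in part~(c).

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:cube}}

For $G_k=D_kF$ the lemma is an inequality of Ben Efraim and Lust-Piquard (2008). Versions of Pisier's (1986) inequality with arbitrary $G_k$ were studied by Hyt\"onen and Naor (2013). The argument below is the known semigroup proof (cf.\ Ivanisvili, van Handel, and Volberg 2020), included for completeness.

Let $H=\operatorname{sign}(F-\E F)$. Extend $H$ to a multilinear polynomial on $[-1,1]^m$, with partial derivatives $H_k$. Since $H(0)=\E H$,
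\[
\E|F-\E F|=\E\big[F(x)(H(x)-H(0))\big]=\int_0^1\sum_k\E\big[F(x)\,x_k\,H_k(\rho x)\big]\,d\rho.
\]
Neither $F-G_k$ nor $H_k(\rho x)$ depends on $x_k$. So we may replace $F$ by $G_k$ in the $k$th summand.

Fix $x$ and $\rho<1$. Let $Y_1,\dots,Y_m$ be independent signs with means $\rho x_k$. The variables $Z_k=(Y_k-\rho x_k)/\sqrt{1-\rho^2}$ are orthonormal, and multilinearity gives $\E[H(Y)Z_k]=\sqrt{1-\rho^2}\,H_k(\rho x)$. As $|H|\le1$, Bessel's inequality implies $\sum_kH_k(\rho x)^2\le1/(1-\rho^2)$. The lemma follows from the Cauchy-Schwarz inequality and $\int_0^1(1-\rho^2)^{-1/2}d\rho=\pi/2$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:slice}}

We first treat bounded functions by the method of Kahn, Kalai, and Linial (1988), which O'Donnell and Wimmer (2013) carried over to sets of fixed size. For bounded real functions on the cube, see also Young and Pfister (2024). A dyadic truncation then removes the bound.

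Let $\tau$ range over the $\binom n2$ transpositions, and put
\[
Lg=\frac1n\sum_\tau(g-\tau g),\qquad\mathcal E(g)=\E[g\,Lg]=\frac1{2n}\sum_\tau\E(g-\tau g)^2.
\]
The operator $L$ is self-adjoint and commutes with every $\tau$. We use two published facts, both stated in this normalization by Salez (2021, Lemma~1 and Thm.~3 of the arXiv version). First, $\Var(g)\le\mathcal E(g)$, so all eigenvalues of $L$ on functions of mean zero are at least $1$. Second, Lee and Yau (1998, Thm.~5) proved the logarithmic Sobolev inequality
\[
\E[g^2\log g^2]-\E[g^2]\log\E[g^2]\le C\ell_t\,\mathcal E(g).
\]
By Diaconis and Saloff-Coste (1996, Thm.~3.5) and duality, it implies hypercontractivity. That is, there is an absolute constant $C_0\ge1$ such that $u=C_0\ell_t$ satisfies
\begin{equation}\label{eq:hyper}
\E\big[(e^{-uL}g)^2\big]\le\big(\E|g|^{3/2}\big)^{4/3}\qquad\text{for all }g.
\end{equation}
Note that $u\ge\log4>1$.

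\begin{claim}\label{cl:kkl}
If $0\le g\le1$ and $\E|g-\tau g|\le n^{-1/2}$ for all $\tau$, then
\[
\Var(g)\le\frac{18u}{n\log n}\sum_\tau\E|g-\tau g|.
\]
\end{claim}

\begin{proof}
Let $\kappa=(\log n)/24$. Every $x\ge1$ satisfies $1\le x/\kappa+xe^{2\kappa-2x}$: use the first term if $x\ge\kappa$ and the second otherwise. Apply this with $x=u\lambda$ for each nonzero eigenvalue $\lambda$ of $L$. Expanding $g$ in eigenfunctions gives
\[
\Var(g)\le\frac u\kappa\,\mathcal E(g)+ue^{2\kappa}\,\mathcal E(e^{-uL}g).
\]
Put $\Sigma=\frac1{2n}\sum_\tau\E|g-\tau g|$. Since $|g-\tau g|\le1$, we have $\mathcal E(g)\le\Sigma$. Applying \eqref{eq:hyper} to each $g-\tau g$ gives
\[
\mathcal E(e^{-uL}g)\le\frac1{2n}\sum_\tau\big(\E|g-\tau g|\big)^{4/3}\le n^{-1/6}\,\Sigma.
\]
Hence $\Var(g)\le u\Sigma\,(24/\log n+n^{-1/12})\le36u\Sigma/\log n$.
\end{proof}

Now let $\delta=\max_\tau\E|F-\tau F|$. If $\delta=0$ then $F$ is constant, so assume $\delta>0$. After adding a constant, we may assume that $0$ is a median of $F$. For $l=0,1,2,\dots$ put
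\[
\theta_l=2^l\sqrt n\,\delta,\qquad g_l=\frac1{\theta_l}\min\{(F-\theta_l)_+,\ \theta_l\}.
\]
Each $g_l$ meets the assumptions of Claim~\ref{cl:kkl}, because $\E|g_l-\tau g_l|\le\delta/\theta_l$. The intervals $[\theta_l,\theta_{l+1})$ are disjoint, so $\sum_l\theta_l|g_l-\tau g_l|\le|F-\tau F|$. Also,
\[
\Var(g_l)\ge\Pr(g_l=0)\Pr(g_l=1)\ge\tfrac12\Pr(F\ge\theta_{l+1}).
\]
Together these facts give
\[
\E F_+\le\theta_1+\sum_{l\ge0}\theta_{l+1}\Pr(F\ge\theta_{l+1})\le2\sqrt n\,\delta+4\sum_{l\ge0}\theta_l\Var(g_l)\le2\sqrt n\,\delta+\frac{36un}{\log n}\,\delta.
\]
The same bound holds for $-F$. The lemma follows from $\E|F-\E F|\le2\E|F|$ and $\sqrt n\le n/\log n$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:tribes}}

We adapt the ``tribes'' rule of Ben-Or and Linial (1990), giving each tribe a quota that grows with $s$. Throughout, $n$ is sufficiently large and $s$ is an integer in $[n/4,n/2]$.

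Let $h=\lceil8\log n\rceil$ and $m=\lfloor n/h\rfloor$, and fix $m$ disjoint \emph{blocks} of $h$ players each. For a block $K$ put
\[
q_s(r)=\mu_s(|S\cap K|=r),\qquad P_s(r)=\mu_s(|S\cap K|\ge r).
\]
Let $r_s$ be the least $r$ with $P_s(r)\le1/(4m)$, and define
\[
\U_s=\{S\subseteq N:\ |S\cap K|\ge r_s\text{ for some block }K\}.
\]

\begin{claim}\label{cl:quota}\
\begin{enumerate}
\item[\textnormal{(a)}] $P_s(r_s-1)\le3/m$.
\item[\textnormal{(b)}] The sequence $r_s$ is nondecreasing and takes each value at most $Cn/h$ times. If $s,s+4\in\Lambda$, then $r_{s+4}\le r_s+1$.
\item[\textnormal{(c)}] The families $\U_s$, $s\in\Lambda$, are admissible.
\end{enumerate}
\end{claim}

\begin{proof}
The variable $|S\cap K|$ is hypergeometric with mean at most $h/2$. Hoeffding's (1963) bound for sampling without replacement gives $P_s(\lceil3h/4\rceil)\le e^{-h/8}\le1/n\le1/(4m)$. So $1\le r_s\le\lceil3h/4\rceil$. For $1\le r\le h$,
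\begin{align}
\frac{q_s(r)}{q_s(r-1)}&=\frac{h-r+1}r\cdot\frac{s-r+1}{n-h-s+r},\label{eq:ratio}\\
P_{s+1}(r)&=P_s(r)+\frac{h-r+1}{n-s}\,q_s(r-1).\label{eq:step}
\end{align}
The second identity follows by adding a random player to a random $s$-set. If $r\le3h/4+2$, the ratio in \eqref{eq:ratio} is at least $1/9-o(1)\ge1/10$. Hence
\begin{equation}\label{eq:up}
P_s(r-1)\le11P_s(r)\quad\text{and}\quad P_{s+1}(r)\le\Big(1+\frac{20h}n\Big)P_s(r)\qquad\text{for }1\le r\le\frac{3h}4+2.
\end{equation}
This proves (a). By the minimality of $r_s$, it also shows
\begin{equation}\label{eq:window}
\frac1{44m}<P_s(r_s)\le\frac1{4m}.
\end{equation}

The ratio in \eqref{eq:ratio} decreases in $r$. So $P_s(r)/q_s(r-1)=\sum_{k\ge0}q_s(r+k)/q_s(r-1)$ decreases in $r$, and therefore $P_s(r)/P_s(r-1)$ does too. Since $P_s(0)=1$ and $(4m)^{-1/h}\to e^{-1/8}<9/10$, we get
\begin{equation}\label{eq:decay}
\frac{P_s(r_s+1)}{P_s(r_s)}\le\frac{P_s(r_s)}{P_s(r_s-1)}\le P_s(r_s)^{1/r_s}\le(4m)^{-1/h}\le\frac9{10}.
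\end{equation}

By \eqref{eq:step}, $r_s$ is nondecreasing. By \eqref{eq:decay}, $q_s(r_s-1)\ge P_s(r_s)/9$, so \eqref{eq:step} gives $P_{s+1}(r_s)\ge(1+\frac h{36n})P_s(r_s)$. In view of \eqref{eq:window}, $r_s$ can stay constant for at most $Cn/h$ steps. If $s,s+4\in\Lambda$, then \eqref{eq:up} and \eqref{eq:decay} give
\[
P_{s+4}(r_s+1)\le\Big(1+\frac{20h}n\Big)^4\cdot\frac9{10}\cdot\frac1{4m}\le\frac1{4m}.
\]
This completes the proof of (b).

For (c), note that $\U_s$ is closed under taking supersets, and that $\mu_{s+1}(\U_s)\le mP_{s+1}(r_s)\le\frac12$ by \eqref{eq:up}. Given $|S\cap K|=x$, the probability that a specified other block reaches the quota is nonincreasing in $x$. So two given blocks both reach it with probability at most $P_s(r_s)^2$. Bonferroni's inequality and \eqref{eq:window} give
\[
\mu_s(\U_s)\ge mP_s(r_s)-\tbinom m2P_s(r_s)^2\ge\tfrac78\cdot\tfrac1{44}>\tfrac1{60}.\qedhere
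\]
\end{proof}

It remains to bound $Q_{ij}$. Suppose that an $s$-set $S$ lies in $\U_s\triangle\tau_{ij}\U_s$. Then some block $K$ reaches the quota in exactly one of $S$ and $\tau_{ij}S$. This block contains $i$ or $j$, and $|S\cap K|\in\{r_s-1,r_s\}$. So for a given $W$, the sum in \eqref{eq:Q} is bounded by the total of at most four sums of the form
\[
Z=\sum_{s\in\Lambda}\ \sum_{S:\,|S\cap K|=x_s}\mu_s(S)\sum_{k\in S}[W(S)-W(S-k)].
\]
Here $K$ is a fixed block, and either $x_s=r_s$ for all $s$ or $x_s=r_s-1$ for all $s$.

Let $w(x,u)$ be the mean of $W$ over the sets with $x$ members in $K$ and $u$ members outside $K$, and put $w(-1,u)=w(0,u)$. Then $w$ is nondecreasing in both arguments and has values in $[0,2]$. With $u_s=s-x_s$, define
\[
\alpha_s=w(x_s,u_s)-w(x_s-1,u_s),\qquad\alpha'_s=w(x_s,u_s)-w(x_s,u_s-1).
\]
By Claim~\ref{cl:quota}(a),
\[
Z=\sum_{s\in\Lambda}q_s(x_s)\,(x_s\alpha_s+u_s\alpha_s')\le\frac3m\Big(h\sum_{s\in\Lambda}\alpha_s+n\sum_{s\in\Lambda}\alpha_s'\Big).
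\]

By Claim~\ref{cl:quota}(b), $x_s$ is nondecreasing and $u_s$ is strictly increasing along $\Lambda$. For $s<s'$ in $\Lambda$ we thus have $w(x_s,u_s)\le w(x_{s'},u_{s'}-1)$. Telescoping gives $\sum_s\alpha_s'\le2$.

For each value taken by $x_s$, select one index $s$ with this value at which $\alpha_s$ is largest. Selected indices $s<s'$ satisfy $w(x_s,u_s)\le w(x_{s'}-1,u_{s'})$, so the selected $\alpha_s$ sum to at most $2$. Each value is taken at most $Cn/h$ times, and hence $\sum_s\alpha_s\le Cn/h$. Altogether, $Z\le Cn/m\le C\log n$. \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Ben Efraim, L. and F.~Lust-Piquard (2008). Poincar\'e type inequalities on the discrete cube and in the CAR algebra. \emph{Probability Theory and Related Fields 141}, 569--602.
\item Ben-Or, M. and N.~Linial (1990). Collective coin flipping. In S.~Micali (Ed.), \emph{Randomness and Computation}, pp.~91--115.
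\item Diaconis, P. and L.~Saloff-Coste (1996). Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability 6}, 695--750.
\item Felsenthal, D.~S. and M.~Machover (1996). Alternative forms of the Shapley value and the Shapley-Shubik index. \emph{Public Choice 87}, 315--318.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association 58}, 13--30.
\item Hu, X. (2006). An asymmetric Shapley--Shubik power index. \emph{International Journal of Game Theory 34}, 229--240.
\item Hyt\"onen, T. and A.~Naor (2013). Pisier's inequality revisited. \emph{Studia Mathematica 215}, 221--235.
\item Ivanisvili, P., R.~van Handel, and A.~Volberg (2020). Rademacher type and Enflo type coincide. \emph{Annals of Mathematics 192}, 665--678.
\item Kahn, J., G.~Kalai, and N.~Linial (1988). The influence of variables on Boolean functions. In \emph{Proceedings of the 29th Annual Symposium on Foundations of Computer Science}, pp.~68--80.
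\item Kurz, S. (2016). Generalized roll-call model for the Shapley-Shubik index. arXiv:1602.04331.
\item Kurz, S., I.~Moyouwou, and H.~Touyem (2021). Axiomatizations for the Shapley-Shubik power index for games with several levels of approval in the input and output. \emph{Social Choice and Welfare 56}, 569--594.
\item Kurz, S. and S.~Napel (2018). The roll call interpretation of the Shapley value. \emph{Economics Letters 173}, 108--112. arXiv:1808.02696.
\item Lee, T.-Y. and H.-T. Yau (1998). Logarithmic Sobolev inequality for some models of random walks. \emph{Annals of Probability 26}, 1855--1873.
\item Mann, I. and L.~S. Shapley (1964). The a priori voting strength of the Electoral College. In M.~Shubik (Ed.), \emph{Game Theory and Related Approaches to Social Behavior}, pp.~151--164.
\item Muroga, S. (1971). \emph{Threshold Logic and Its Applications}. New York: Wiley.
\item O'Donnell, R. and K.~Wimmer (2013). KKL, Kruskal-Katona, and monotone nets. \emph{SIAM Journal on Computing 42}, 2375--2399.
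\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pp.~167--241. Berlin: Springer.
\item Salez, J. (2021). A sharp log-Sobolev inequality for the multislice. \emph{Annales Henri Lebesgue 4}, 1143--1161. arXiv:2004.05833.
\item Shapley, L.~S. (1953). A value for $n$-person games. In H.~W. Kuhn and A.~W. Tucker (Eds.), \emph{Contributions to the Theory of Games}, Volume~II, pp.~307--317. Princeton University Press.
\item Shapley, L.~S. and M.~Shubik (1954). A method for evaluating the distribution of power in a committee system. \emph{American Political Science Review 48}, 787--792.
\item Szarek, S.~J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Mathematica 58}, 197--208.
\item Young, A.~J. and H.~D. Pfister (2024). On the maximal $L^1$ influence of real-valued boolean functions. arXiv:2406.10772.
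\end{list}
}

\end{document}
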